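\documentclass[DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathtools,mathrsfs}
\setkomafont{disposition}{\normalcolor\bfseries\rmfamily}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ll}{\mathrm{L}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LLL}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
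\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\spr}[2]{\langle}{\rangle}{#1,#2}
\AtBeginDocument{\renewcommand{\Re}{\operatorname{Re}}}

\title{On $\mathbf{L}^{\boldsymbol{p}}$-admissibility\\ for dissipative control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We characterize $\Ll^p$-admissibility, $1<p<2$, for contraction semigroups on
Hilbert spaces and arbitrary Banach spaces of inputs. It is equivalent to each
of the following: admissibility for the adjoint semigroup; a Fourier restriction
inequality for the real part of the collocated transfer function; and a
multiplier form of the Weiss resolvent condition for the generator and its
adjoint. For inputs in $\C^d$ the condition on the generator alone suffices,
with a constant of sharp order $d^{1/p'}$. This carries the theorem of Jacob and
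Partington from $p=2$ to $1<p<2$. For $p>2$ we show that the size of the
resolvent does not determine admissibility for contraction semigroups, even with
scalar inputs. Finally, for $1<p<q<p'$ we reduce Laplace--Carleson embeddings
from $\Ll^p$ to $\Ll^q(\mu)$ to weighted Fourier inequalities on the line.
\end{abstract}

\begin{description}[font=\rmfamily\bfseries]
\item[Keywords:] admissible operator, contraction semigroup, unitary dilation,
Weiss conjecture, Laplace--Carleson embedding.
\item[Mathematics Subject Classification (2020):] 93B28, 93C25, 47A20, 47D06, 42A38.
\end{description}

\section{Introduction}

\subsection{Dissipative systems and admissibility}

This paper concerns linear systems
\[
  \dot x(t)=Ax(t)+Bu(t),\qquad t>0,
\]
whose free motion does not increase the energy. Unless stated otherwise, $A$
generates a $\mathrm C_0$-semigroup $T$ of \emph{contractions} on a complex
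\emph{Hilbert} space $X$, the input space $U$ is a complex Banach space, and
$B\in\LL(U,X_{-1})$. Here $R(\lambda,A)=(\lambda I-A)^{-1}$, and $X_{-1}$ is the
completion of $X$ for the norm $\norm{R(1,A)x}$. Neither analyticity nor
normality is assumed.

A \emph{step function} is a finite sum of functions $\one_Jv$, where $J$ is a
bounded interval and $v\in U$. If a step function $u$ vanishes on $(-\infty,0)$,
then
\[
  \Phi u\coloneqq\int_0^\infty T(t)Bu(t)\dd t
\]
belongs to $X$. Let $K_p(A,B)$ be the supremum of $\norm{\Phi u}_X$ over all
such $u$ with $\norm u_p\le1$.

\begin{definition}
The operator $B$ is \emph{$\Ll^p$-admissible for $A$} if the maps
$u\mapsto\int_0^\tau T(t)Bu(t)\dd t$ are bounded from $\Ll^p((0,\tau),U)$ to
$X$, uniformly in $\tau>0$. It is \emph{finite-time $\Ll^p$-admissible} if they
are bounded for one, and then for every, $\tau>0$.
\end{definition}

Admissibility implies $K_p(A,B)<\infty$, and for $p<\infty$ the converse holds
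by density. Finite-time admissibility for $A$ is the same as admissibility for
$A-I$. After a shift of the generator, our results therefore also describe
finite-time admissibility for quasi-contractive semigroups.

We write $p'$ for the conjugate exponent, $\C_+$ for the open right half-plane,
$\hat u(\xi)=\int\e^{-\I\xi t}u(t)\dd t$ and $\check u(t)=u(-t)$. The constants
implied by $\lesssim$ and $\simeq$ depend only on the exponents involved.

\subsection{Known tests for $\mathbf{L}^{\boldsymbol{p}}$-admissibility}

Inserting exponentials into $\Phi$ shows that an admissible operator satisfies
the \emph{$p$-Weiss condition}
\begin{equation}\label{eq:weiss}
  \sup_{\lambda\in\C_+}(\Re\lambda)^{1/p}\norm{R(\lambda,A)B}<\infty .
\end{equation}
Weiss \cite{W91} conjectured the converse for $p=2$. Jacob and Partington
\cite{JP} proved it for contraction semigroups and finite-dimensional $U$. Their
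theorem is the closest predecessor of the present work. Neither of its
hypotheses can be omitted, see Jacob and Zwart \cite{JZ} and Jacob, Partington
and Pott \cite{JPP02}. For infinite-dimensional $U$ even normality of $A$ does
not help, because the Carleson embedding theorem fails for operator-valued
measures \cite{NTV}. Weighted $\Ll^2$ versions of the Jacob--Partington theorem
are studied in \cite{JPPW}.

For $p\ne2$ the available characterizations mainly concern two special classes.
For bounded analytic semigroups, \eqref{eq:weiss} is sufficient as soon as a
suitable Littlewood--Paley estimate holds, see Le~Merdy \cite{LM}, Haak and
Kunstmann \cite{HK}, and Bounit, Driouich and El-Mennaoui \cite{BDE}. For
diagonal semigroups on $\ell^q$ and scalar inputs, admissibility amounts to a
Laplace--Carleson embedding $\Ll^p\to\Ll^q(\mu)$. Such embeddings were studied
by Jacob, Partington and Pott \cite{JPP13,JPP14}, by Rydhe \cite{Ry} and, for
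$p=\infty$, in \cite{JPPRS}. When $p<2$ and $q<p'$, the characterizations in
these papers need restrictions on the support of $\mu$. Recent progress for
general semigroups \cite{APS} concerns $p=\infty$.

Preu{\ss}ler and Schwenninger \cite{PS} compare these methods. They extend the
Laplace--Carleson approach to normal and multiplication semigroups with scalar
inputs. They also show that \eqref{eq:weiss} is sufficient for self-adjoint
$A\le0$ if $p\le2$, but not if $p=4$. In \cite[Section~5]{PS} they leave open
whether criteria of Laplace--Carleson type characterize $\Ll^p$-admissibility
for infinite-dimensional input spaces without restrictive further assumptions.

\subsection{Aims}

We answer this question for $1<p<2$ and all contraction semigroups on Hilbert
spaces, and we identify the resolvent test that is valid in this range. Let
$M_p(A,B)\in[0,\infty]$ be the least constant $M$ such that
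\begin{equation}\label{eq:R}
  \frac{\sigma}{\pi}\int_\R\norm{R(\sigma+\I\xi,A)B\hat u(\xi)}_X^2\dd\xi
  \le M^2\norm u_p^2 \tag{$\mathrm R_p$}
\end{equation}
for all $\sigma>0$ and all step functions $u\colon\R\to U$. We say that
\eqref{eq:R} \emph{holds} for $(A,B)$ if $M_p(A,B)<\infty$. If $p=2$ and $U$ is
a Hilbert space, this is exactly \eqref{eq:weiss}, by Plancherel's theorem. Our
results are as follows.

\begin{enumerate}[label=(\roman*)]
\item Let $1<p<2$ and let $U$ be any Banach space. Then $B$ is
$\Ll^p$-admissible for $A$ if and only if it is so for $A^*$, if and only if it
is so for the unitary dilation of $T$, and if and only if \eqref{eq:R} holds for
both $(A,B)$ and $(A^*,B)$ (Theorem~\ref{thm:main}). These statements involve a
mild regularity property of $B$, which follows from admissibility and from
\eqref{eq:R}. The condition on the dilation is a Fourier restriction inequality
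for the boundary measure of $\Re B^*R(\lambda,A)B$. Admissibility thus depends
only on the real part of the collocated transfer function.

\item If $1<p<2$ and $U=\C^d$, then \eqref{eq:R} for $(A,B)$ alone is
sufficient, and $K_p\lesssim d^{1/p'}M_p$ (Theorem~\ref{thm:finite}). The order
$d^{1/p'}$ is optimal. In particular, the adjoint cannot be dropped from the
test in (i).

\item For $2<p\le\infty$ there are two input elements for one contraction
semigroup whose resolvent norms agree on $\C_+$ up to a factor $1+\eps$, and of
which exactly one is $\Ll^p$-admissible (Theorem~\ref{thm:large}).

\item For $1<p<q<p'$, a Laplace--Carleson embedding $\Ll^p\to\Ll^q(\mu)$ is
equivalent to the Fourier inequality weighted by the Poisson balayage of $\mu$
(Theorem~\ref{thm:balayage}).
\end{enumerate}

For $p=2$ each of the three equivalences in (i) is false, see
Example~\ref{ex:shift} and \cite{NTV}. In this respect the range $1<p<2$ behaves
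better than the Hilbertian case. Our criteria are weighted Fourier inequalities
and not pointwise bounds. This is inherent in the problem, since for
skew-adjoint $A$ admissibility \emph{is} a Fourier restriction estimate for the
spectral measure of $B$. A sufficient pointwise bound is given in
Corollary~\ref{cor:tests}. For $p>2$ we prove only the negative result (iii).

Our main tool is the lemma of Christ and Kiselev \cite{CK}, which is a standard
way of passing from homogeneous to retarded Strichartz estimates \cite{SS}. We
apply it twice. First it reduces the Toeplitz form of the dilation to a Hankel
form, and then it reduces the Hankel form to single dyadic time intervals. Both
steps leave one global factor. This factor is controlled by the dilation itself
and can be absorbed.

\section{Resolvent conditions, extrapolation spaces and dilations}

\subsection{The resolvent condition in the time domain}

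Define $L_p(A,B)$ in the same way as $K_p(A,B)$, but using only step functions
supported in an interval of the form $[\tau,2\tau]$, $\tau>0$. Clearly
$L_p\le K_p$. For $0<\alpha<1$ let $X_{-\alpha}\subset X_{-1}$ be the completion
of $X$ for the norm $\norm{(I-A)^{-\alpha}x}$. We call $B$ \emph{subcritical} if
$B\in\LL(U,X_{-\alpha})$ for some $\alpha\in(0,1/2)$.

\begin{lemma}\label{lem:local}
Let $1<p<2$ and $L=L_p(A,B)$. Then $M_p(A,B)\simeq L$. If $L<\infty$, then
\eqref{eq:weiss} holds, $B$ is subcritical, and
\begin{equation}\label{eq:favard}
  \norm{\Phi(\one_{[0,\eps)}v)}\le3L\eps^{1/p}\norm v,\qquad\eps>0,\ v\in U.
\end{equation}
\end{lemma}

\begin{proof}
The contractions $nR(n,A)$ commute with $T$ and converge strongly to $I$. Hence
the constants $L_p$ and $M_p$ of the bounded operators $nR(n,A)B$ are at most
those of $B$, and they converge to them by Fatou's lemma. In proving the norm
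estimates we may thus assume $B\in\LL(U,X)$. We may then use arbitrary compactly
supported $u\in\Ll^p$. By Plancherel's theorem, the left-hand side of
\eqref{eq:R} equals $2\sigma\norm x_2^2$, where
\[
  x(t)=\int_0^\infty\e^{-\sigma s}T(s)Bu(t-s)\dd s .
\]

Let $f$ be supported in $[0,\tau]$, and choose $\sigma=1/\tau$ and
$u(s)=\e^{-\sigma s}f(-s)$. Then $\norm u_p\le\e\norm f_p$, and
$x(t)=\e^{-\sigma t}T(t)\Phi f$ for $t\ge0$. Integration over $[0,\tau]$ gives
$(1-\e^{-2})\norm{T(\tau)\Phi f}^2\le\e^2M_p^2\norm f_p^2$. Since
$T(\tau)\Phi f=\Phi(f(\cdot-\tau))$, we obtain $L\le3M_p$.

Conversely, let $x_k$ be the part of the integral defining $x$ in which
$2^k\le s<2^{k+1}$. Then
$\norm{x_k(t)}\le L\e^{-\sigma2^k}\norm u_{\Ll^p(t-2^{k+1},t-2^k)}$. As $p\le2$,
\[
  \norm{x_k}_2^2\le L^2\e^{-2\sigma2^k}\norm u_p^{2-p}
  \int_\R\norm u^p_{\Ll^p(t-2^{k+1},t-2^k)}\dd t
  =L^2\,2^k\e^{-2\sigma2^k}\norm u_p^2 .
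\]
The sum $\sum_{k\in\Z}(\sigma2^k)^{1/2}\e^{-\sigma2^k}$ is bounded uniformly in
$\sigma$, so $M_p\lesssim L$.

A dyadic splitting of the time axis also gives
$\norm{\Phi(\one_{[0,\eps)}v)}\le L\sum_{k\ge1}(2^{-k}\eps)^{1/p}\norm v$, which
implies \eqref{eq:favard}. In the same way,
\[
  \norm{R(\lambda,A)B}\le L\sum_{k\in\Z}2^{k/p}\e^{-2^k\Re\lambda}
  \lesssim L(\Re\lambda)^{-1/p}.
\]
For the original operator $B$ and $1/p'<\alpha<1/2$, the integral
\[
  (I-A)^{-\alpha}B=\frac{\sin\pi\alpha}{\pi}\int_0^\infty s^{-\alpha}R(1+s,A)B\dd s
\]
therefore converges in $\LL(U,X)$. Thus $B$ is subcritical.
\end{proof}

\subsection{The adjoint system and the dilated system}

We use two classical results. By a theorem of Kato \cite[Theorem~1.1]{Ka},
$\mathcal D((I-A)^\alpha)=\mathcal D((I-A^*)^\alpha)$ with equivalent norms for
$0<\alpha<1/2$. By Sz.-Nagy's theorem \cite[Theorem~I.8.1]{SNF}, there are a
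Hilbert space $Z\supset X$ and a strongly continuous unitary group
$V(t)=\int_\R\e^{\I t\xi}\dd E(\xi)$ on $Z$ such that
\[
  PV(t)x=T(t)x,\qquad PV(-t)x=T(t)^*x,\qquad t\ge0,\ x\in X,
\]
where $P$ is the orthogonal projection onto $X$. Let $Z_{-\alpha}$ be the
completion of $Z$ for the norm given by
$\norm z_{Z_{-\alpha}}^2=\int(1+\xi^2)^{-\alpha}\dd\spr{E(\xi)z}{z}$.

\begin{lemma}\label{lem:kato}
For $0<\alpha<1/2$, the operators $A$ and $A^*$ define the same space
$X_{-\alpha}$, and the inclusion $X\to Z$ extends to a bounded map
$X_{-\alpha}\to Z_{-\alpha}$.
\end{lemma}

\begin{proof}
The first claim is the dual form of Kato's theorem. For the second, note that
$\Re(1-\I\xi)^{-2\alpha}\ge\cos(\pi\alpha)(1+\xi^2)^{-\alpha}$. Both
$(1-\I\xi)^{-2\alpha}$ and $(I-A)^{-2\alpha}$ are obtained by integrating
$\e^{\I t\xi}$ and $T(t)$, respectively, against the same multiple of
$t^{2\alpha-1}\e^{-t}\dd t$. For $x\in X$ it follows that
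\[
  \cos(\pi\alpha)\norm x_{Z_{-\alpha}}^2\le\Re\spr{(I-A)^{-2\alpha}x}{x}
  \le\norm{(I-A)^{-\alpha}x}\,\norm{(I-A^*)^{-\alpha}x}.\qedhere
\]
\end{proof}

A subcritical $B$ is therefore also a control operator for $A^*$ and for $V$,
and we keep the same letter for it. For step functions we set
\[
  \Phi_*u=\int_0^\infty T(t)^*Bu(t)\dd t\in X,\qquad
  \Gamma u=\int_\R V(t)Bu(t)\dd t\in Z .
\]
If $u$ and $w$ vanish on $(-\infty,0)$, then
\begin{equation}\label{eq:identities}
  P\Gamma u=\Phi u,\qquad P\Gamma\check w=\Phi_*w,\qquad
  \spr{\Gamma u}{\Gamma\check w}=\spr{\Phi u}{\Phi_*w}.
\end{equation}
For bounded $B$ this follows from the dilation property, because
$\spr{V(t)x}{V(-s)y}=\spr{T(t)x}{T(s)^*y}$ for $x,y\in X$ and $s,t\ge0$. In
general, all terms depend continuously on finitely many vectors
$Bv\in X_{-\alpha}$, and $X$ is dense in $X_{-\alpha}$.

For bounded Borel sets $\Omega\subset\R$ and $v,w\in U$, put
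$m(\Omega)[v,w]=\spr{E(\Omega)Bv}{E(\Omega)Bw}$. This defines a measure $m$ with
values in the positive sesquilinear forms on $U$. By Lemma~\ref{lem:kato}, the
form $\spr{R(\lambda,A)x}{y}=\int(\lambda-\I\xi)^{-1}\dd\spr{E(\xi)x}{y}$
extends continuously to $X_{-\alpha}\times X_{-\alpha}$. Its value at $(Bv,Bw)$
is the \emph{collocated transfer function}
\[
  G(\lambda)[v,w]=\int_\R\frac{\mathrm dm(\xi)[v,w]}{\lambda-\I\xi},
  \qquad\lambda\in\C_+,
\]
formally $G(\lambda)=B^*R(\lambda,A)B$. Thus $\pi^{-1}\Re G(\lambda)[v,v]$ is
the Poisson integral of $m[v,v]$. In particular, $m$ is determined by $\Re G$
and can be computed without reference to the dilation. For a step function
$u=\sum_jf_jv_j$ with scalar $f_j$, the spectral theorem gives
\begin{equation}\label{eq:spectral}
  \norm{\Gamma\check u}^2=\int_\R\mathrm dm(\xi)[\hat u(\xi),\hat u(\xi)]
  \coloneqq\sum_{j,k}\int_\R\hat f_j\overline{\hat f_k}\dd m[v_j,v_k].
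\end{equation}
Let $N_p(A,B)$ be the supremum of $\norm{\Gamma u}$ over all step functions with
$\norm u_p\le1$.

\subsection{Discretization and triangular sums}

Fix $\eps>0$. To a finitely supported sequence $u=(u_n)$ in $U$ we associate the
step function $\tilde u=\eps^{-1/p}\sum_n\one_{[n\eps,(n+1)\eps)}u_n$, so that
$\norm{\tilde u}_p=\norm u_p$. Put
\[
  S=T(\eps),\qquad\beta v=\eps^{-1/p}\Phi(\one_{[0,\eps)}v).
\]
If $u_n=0$ for $n<0$, then $\Phi\tilde u=\sum_nS^n\beta u_n$. With
$L=L_p(A,B)$, the definition of $L$ and \eqref{eq:favard} give
\begin{equation}\label{eq:disc}
  \norm\beta\le3L,\qquad
  \norm[\Big]{\sum_{0\le n<k}S^{n+k}\beta u_n}\le L\norm u_p\quad(k\ge1).
\end{equation}
The vectors $\Phi(\one_Jv)$ and $\Gamma(\one_Jv)$ depend continuously on the
endpoints of $J$. To bound $K_p$ or $N_p$ it therefore suffices to consider the
functions $\tilde u$, provided that the bound does not depend on $\eps$.

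The next lemma is a bilinear form of the Christ--Kiselev lemma \cite{CK}. We
include the usual bisection argument.

\begin{lemma}\label{lem:CK}
Let $1\le p,q<\infty$ and $\theta=1/p+1/q>1$. Let $a_{nm}$ be sesquilinear forms
on a product of two normed spaces, where $n,m$ range over a finite interval of
integers. Suppose that
\[
  \abs[\Big]{\sum_{m<k\le n}a_{nm}(u_n,v_m)}\le C\norm u_p\norm v_q
\]
for every fixed $k$ and all sequences $u,v$. Then
$\abs{\sum_{m<n}a_{nm}(u_n,v_m)}\lesssim C\norm u_p\norm v_q$.
\end{lemma}

\begin{proof}
Let $\norm u_p=\norm v_q=1$. For an interval $J$ of indices put
$\omega(J)=\sum_{n\in J}(\norm{u_n}^p+\norm{v_n}^q)$, and let $\Sigma(J)$ be the
sum over the pairs $m<n$ in $J$. We show by induction on the length of $J$ that
$\abs{\Sigma(J)}\le cC\omega(J)^\theta$, where $c=2/(1-2^{1-\theta})$.

Choose $k\in J$ such that $J_-=\{n\in J:n<k\}$ and $J_+=\{n\in J:n>k\}$ both
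have mass at most $\omega(J)/2$. Apart from $\Sigma(J_-)$ and $\Sigma(J_+)$, the
sum $\Sigma(J)$ consists of the pairs with $m<k\le n$ and the pairs with
$m=k<n$. The hypothesis applies to each of these two groups. Hence
\[
  \abs{\Sigma(J)}\le2cC(\omega(J)/2)^\theta+2C\omega(J)^\theta
  =cC\omega(J)^\theta.\qedhere
\]
\end{proof}

\section{Characterizations for arbitrary input spaces}

\subsection{The main equivalence}

We first show that \eqref{eq:favard} lifts to the dilation. The mechanism is the
gain from orthogonality at exponents above $1/2$ that also underlies the
stochastic sewing lemma \cite{Le}.

\begin{lemma}\label{lem:diag}
If $1<p<2$ and $L=L_p(A,B)<\infty$, then
$\norm{\Gamma(\one_{[0,\eps)}v)}\lesssim L\eps^{1/p}\norm v$ for all $\eps>0$
and $v\in U$.
\end{lemma}

\begin{proof}
Let $\norm v=1$ and $g(\eps)=\eps^{-1/2}\norm{\Gamma(\one_{[0,\eps)}v)}$. By
Lemma~\ref{lem:local}, $Bv\in Z_{-\alpha}$ for some $\alpha<1/2$. For $\eps\le1$
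we have
$\abs{\int_0^\eps\e^{\I t\xi}\dd t}\lesssim\eps^{1-\alpha}(1+\xi^2)^{-\alpha/2}$.
Therefore $g(\eps)\to0$ as $\eps\to0$.

Since $V$ is unitary, $\norm{\Gamma u}$ does not change under translations of
$u$. Splitting $[-\eps,\eps)$ at $0$ and using \eqref{eq:identities} and
\eqref{eq:favard}, we get
\begin{align*}
  2\eps g(2\eps)^2
  &=2\eps g(\eps)^2+2\Re\spr{\Phi(\one_{[0,\eps)}v)}{\Phi_*(\one_{[0,\eps)}v)}\\
  &\le2\eps g(\eps)^2+6L\eps^{1/p+1/2}g(\eps).
\end{align*}
Thus $g(2\eps)\le g(\eps)+\frac32L\eps^{1/p-1/2}$. As $1/p>1/2$, summation over
$2^{-j}\eps$, $j\ge1$, yields $g(\eps)\lesssim L\eps^{1/p-1/2}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ generate a contraction semigroup on a Hilbert space $X$, let $U$ be a
Banach space, let $B\in\LL(U,X_{-1})$ and let $1<p<2$. The following are
equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $B$ is $\Ll^p$-admissible for $A$.
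\item $B$ is subcritical and $\Ll^p$-admissible for $A^*$.
\item $B$ is subcritical and $\Ll^p$-admissible for the unitary dilation. That
is, there is $C>0$ such that for all step functions $u\colon\R\to U$,
\[
  \int_\R\mathrm dm(\xi)[\hat u(\xi),\hat u(\xi)]\le C\norm u_p^2 .
\]
\item $B$ is subcritical and \eqref{eq:R} holds for both $(A,B)$ and $(A^*,B)$.
\end{enumerate}
In this case, with constants depending only on $p$,
\[
  K_p(A,B)\simeq K_p(A^*,B)\simeq N_p(A,B)\simeq M_p(A,B)+M_p(A^*,B).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, (a) implies that $B$ is subcritical, so we assume this
throughout. Write $K,L$ for the constants $K_p,L_p$ of $(A,B)$, and $K_*,L_*$
for those of $(A^*,B)$. By \eqref{eq:identities} we have $L\le K\le N_p$ and
$L_*\le K_*\le N_p$. We shall prove that
\begin{equation}\label{eq:goal}
  N_p\lesssim\kappa\coloneqq\min\{K,L+L_*\}.
\end{equation}
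Interchanging $A$ and $A^*$ replaces $V(t)$ by $V(-t)$ and leaves $N_p$
unchanged, so \eqref{eq:goal} also gives $N_p\lesssim K_*$. The theorem then
follows from Lemma~\ref{lem:local} and \eqref{eq:spectral}. We may assume
$\kappa<\infty$, and we note that $L\le\kappa$.

Fix $\eps>0$ and an integer $\ell\ge1$. In addition to $S$ and $\beta$, define
\[
  \beta_*v=\eps^{-1/p}\Phi_*(\one_{[0,\eps)}v),\qquad
  \gamma v=\eps^{-1/p}\Gamma(\one_{[0,\eps)}v).
\]
By Lemma~\ref{lem:diag}, $\norm\gamma\lesssim L$. Let $N$ be the norm of
$u\mapsto\Gamma\tilde u=\sum_nV(n\eps)\gamma u_n$ on the $\ell^p$-sequences
supported in a block of $\ell$ consecutive integers. It does not depend on the
position of the block, and $N\le\ell\norm\gamma<\infty$. From now on all
sequences are indexed by $\{0,\dots,\ell-1\}$. By \eqref{eq:identities},
\begin{equation}\label{eq:compress}
  \norm[\Big]{\sum_nS^n\beta u_n}\le N\norm u_p,\qquad
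  \norm[\Big]{\sum_nS^{*n}\beta_*u_n}\le N\norm u_p .
\end{equation}

\emph{Step 1: the Hankel form.} We claim that
\[
  H(u,v)\coloneqq\sum_{i,j}\spr{S^i\beta u_i}{S^{*j}\beta_*v_j}
  \quad\text{satisfies}\quad
  \abs{H(u,v)}\lesssim\kappa N\norm u_p\norm v_p .
\]
The bound $KN\norm u_p\norm v_p$ is immediate from \eqref{eq:compress}. To
obtain the bound with $L+L_*$, we split the sum according to whether $i<j$,
$i=j$ or $i>j$. For fixed $k\ge1$, \eqref{eq:disc} and \eqref{eq:compress} give
\[
  \abs[\Big]{\sum_{i<k\le j}\spr{S^i\beta u_i}{S^{*j}\beta_*v_j}}
  =\abs[\Big]{\spr[\Big]{\sum_{i<k}S^{i+k}\beta u_i}{\sum_{j\ge k}S^{*(j-k)}\beta_*v_j}}
  \le LN\norm u_p\norm v_p .
\]
Since $2/p>1$, Lemma~\ref{lem:CK} bounds the part $i<j$ by a multiple of
$LN\norm u_p\norm v_p$. With the roles of $A$ and $A^*$ exchanged, the part
$i>j$ is bounded by a multiple of $L_*N\norm u_p\norm v_p$. The diagonal is at
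most $\norm\beta\norm{\beta_*}\norm u_2\norm v_2\le3LN\norm u_p\norm v_p$. This
proves the claim.

\emph{Step 2: the Toeplitz form.} For $n>m$ we translate by $(m+1)\eps$ and
apply the last identity in \eqref{eq:identities}. This gives
$\spr{V(n\eps)\gamma v}{V(m\eps)\gamma w}=\spr{S^{n-m-1}\beta v}{\beta_*w}$, and
hence
\[
  \norm{\Gamma\tilde u}^2=\sum_n\norm{\gamma u_n}^2
  +2\Re\sum_{m<n}\spr{S^{n-m-1}\beta u_n}{\beta_*u_m}.
\]
The first sum is $\lesssim L^2\norm u_p^2$. For fixed $k$, the substitution
$n=k+i$, $m=k-1-j$ shows that
\[
  \sum_{m<k\le n}\spr{S^{n-m-1}\beta u_n}{\beta_*v_m}
  =H\bigl((u_{k+i})_i,(v_{k-1-j})_j\bigr),
\]
where both sequences are padded with zeros. By Step~1 and a second application
of Lemma~\ref{lem:CK}, we obtain $N^2\lesssim L^2+\kappa N$. Because $N$ is
finite and $L\le\kappa$, this implies $N\lesssim\kappa$. The bound is uniform in
$\eps$ and $\ell$, which proves \eqref{eq:goal}.
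\end{proof}

\begin{corollary}\label{cor:main}
Let $1<p<2$ and let $U$ be a Banach space. All generators below are assumed to
generate contraction semigroups on Hilbert spaces.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $B$ is finite-time $\Ll^p$-admissible for $A$ if and only if it is
subcritical and there is $C>0$ such that, for all step functions $u$,
\[
  \int_\R\Re G(1+\I\xi)[\hat u(\xi),\hat u(\xi)]\dd\xi\le C\norm u_p^2 .
\]
\item Let $B_2$ be $\Ll^p$-admissible for $A_2$ and let $B_1$ be subcritical for
$A_1$. Suppose that the transfer functions satisfy
$\Re G_1(\lambda)[v,v]\le C\Re G_2(\lambda)[v,v]$ for all $\lambda\in\C_+$ and
$v\in U$. Then $B_1$ is $\Ll^p$-admissible for $A_1$.
\item If $A$ is normal, then $B$ is $\Ll^p$-admissible for $A$ if and only if
\eqref{eq:R} holds for $(A,B)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The transfer function of $(A-I,B)$ is $G(1+\lambda)$. Its boundary measure
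is $\pi^{-1}\Re G(1+\I\xi)\dd\xi$, so part (c) of the theorem applies.

(ii) Passing to the boundary shows that $Cm_2-m_1$ is a positive form-valued
measure. Hence (c) for the second system implies (c) for the first.

(iii) For normal $A$ we have
$\norm{R(\bar\lambda,A^*)x}=\norm{R(\lambda,A)x}$. This identity extends to
$x\in X_{-\alpha}$ by continuity. Replacing $u$ by $\check u$ then shows that
$M_p(A^*,B)=M_p(A,B)$ for subcritical $B$. Now use Lemma~\ref{lem:local} and
part (d) of the theorem.
\end{proof}

\begin{remark}
If $A\le0$ is self-adjoint, then \eqref{eq:weiss} gives
$\norm{T(t)B}=O(t^{-1/p'})$ on $(0,\infty)$, and so $L_p(A,B)<\infty$. For
$1<p<2$, part (iii) thus contains the $p$-Weiss property of such generators
proved in \cite[Proposition~5.4]{PS}.
\end{remark}

\subsection{Examples: the heat equation and the shift}

\begin{example}
For the heat equation on $(0,\infty)$ with Neumann control we have $B=\delta_0$
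and $G(\lambda)=\lambda^{-1/2}$. The weight in Corollary~\ref{cor:main}(i) is
comparable to $(1+\abs\xi)^{-1/2}$. For $1<p<2$ the corresponding inequality
holds exactly when $p\ge4/3$. Sufficiency follows from \eqref{eq:paley} below,
and necessity from testing with $u=\one_{[0,\tau]}$ as $\tau\to0$. This is the
known sharp range, compare \cite{HK} and \cite[Example~4.3]{PS}. By the
corollary, the same range is sharp for every dissipative system with a
subcritical input element for which $\Re G(1+\I\xi)$ is comparable to
$(1+\abs\xi)^{-1/2}$, whatever the spectral structure of its generator.
\end{example}

\begin{example}\label{ex:shift}
Let $T$ be the left shift on $X=\Ll^2(0,\infty)$ and let $b\in X$. Then $\Phi$
is the Hankel operator with kernel $b(s+t)$, whereas $\Phi_*u=b*u$. For $1<p<2$,
Theorem~\ref{thm:main} says that the Hankel operator is bounded from $\Ll^p$ to
$\Ll^2$ if and only if the convolution is.

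This fails for every $p\ge2$. For $p=2$ take $b(t)=(1+t)^{-1}$. Then $\Phi$ is
bounded by Hilbert's inequality, but the Laplace transform of $b$ is unbounded.
For $p>2$ take $b=\one_{[0,1]}$. In both cases (a) holds while (b) fails, and
by \eqref{eq:identities} so does (c).
\end{example}

\section{Finite-dimensional input spaces}

\subsection{The one-sided resolvent test}

For finite-dimensional $U$ the adjoint can be removed from
Theorem~\ref{thm:main}(d). For $p=2$ the corresponding statement is the theorem
of Jacob and Partington \cite{JP}.

\begin{theorem}\label{thm:finite}
Let $A$ generate a contraction semigroup on a Hilbert space $X$, let $U=\C^d$
with the Euclidean norm, and let $1<p<2$. Then $B\in\LL(U,X_{-1})$ is
$\Ll^p$-admissible for $A$ if and only if \eqref{eq:R} holds for $(A,B)$. More
precisely,
\[
  M_p(A,B)\lesssim K_p(A,B)\lesssim d^{1/p'}M_p(A,B).
\]
\end{theorem}

\begin{proof}
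By Lemma~\ref{lem:local} it suffices to prove $K_p\lesssim d^{1/p'}L$, where
$L=L_p(A,B)<\infty$. Fix $\eps>0$, and put $D=(I-S^*S)^{1/2}$ and
$h(n)=DS^n\beta$. For $x\in X$ and $0\le k\le\ell$ we have the energy identity
\begin{equation}\label{eq:energy}
  \norm{S^kx}^2=\sum_{k\le n<\ell}\norm{DS^nx}^2+\norm{S^\ell x}^2 .
\end{equation}
Let $u$ be supported in $\{0,\dots,\ell-1\}$ and let $x=\sum_mS^m\beta u_m$.
Then $\norm{S^\ell x}\le L\norm u_p$ by \eqref{eq:disc}. By \eqref{eq:energy}
with $k=0$, it remains to show that
\[
  \abs[\Big]{\sum_{0\le n,m<\ell}\spr{h(n+m)u_m}{g_n}}
  \lesssim d^{1/p'}L\norm u_p\norm g_2
\]
for all sequences $g$ in $X$.

The diagonal $n=m$ contributes at most $3L\norm u_p\norm g_2$. To the two
triangular parts we apply Lemma~\ref{lem:CK}, with $\theta=1/p+1/2>1$. The sum
over $m<k\le n$ is at most
$\norm{S^k\sum_{m<k}S^m\beta u_m}\,\norm g_2\le L\norm u_p\norm g_2$, by
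\eqref{eq:energy} and \eqref{eq:disc}. The same two facts bound the sum over
$n<k\le m<2k$ by $L\norm u_p\norm g_2$. The proof is thus reduced to the
estimate
\begin{equation}\label{eq:far}
  \Bigl(\sum_{0\le n<k}\norm[\Big]{\sum_{m\ge2k}h(n+m)u_m}^2\Bigr)^{1/2}
  \lesssim d^{1/p'}L\norm u_p,\qquad k\ge1 .
\end{equation}

\emph{Step 1: a square function estimate.} For $n\in\Z$, let $k\varphi(n)$ be
the number of ways of writing $n=i+m$ with $0\le i,m<k$. The function $\varphi$
is supported in $[0,2k-2]$, and $\sum_{j\in\Z}\varphi(n-jk)=1$. For $j\ge1$
define $h_j(n)=\varphi(n)h(n+jk)$, extended by zero to $n<0$. Then
\begin{equation}\label{eq:partition}
  h(n)=\sum_{j\ge1}h_j(n-jk),\qquad n\ge2k .
\end{equation}
Let $f\colon\Z\to U$ be finitely supported, and put
$y(t)=\sum_{0\le m<k}S^m\beta f(t-m)$ for $t\in\Z$. Then
\[
  (h_j*f)(t)=\frac1k\sum_{0\le i<k}DS^{jk+i}y(t-i).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:energy} and \eqref{eq:disc},
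\begin{equation}\label{eq:square}
  \sum_{j\ge1}\norm{h_j*f}_2^2
  \le\frac1k\sum_t\norm{S^ky(t)}^2
  \le\frac{L^2}k\sum_t\norm f_{\ell^p(t-k,t]}^2
  \le L^2\norm f_p^2 .
\end{equation}
The last step uses $p\le2$, as in Lemma~\ref{lem:local}.

\emph{Step 2: factorization.} Fix a finite set of indices $j$, and pass to
Fourier series on the circle with normalized measure. The $d\times d$ matrix
function $W=\sum_j\hat h_j^*\hat h_j$ satisfies
$\norm{W^{1/2}\hat f}_2\le L\norm f_p$ by \eqref{eq:square}. Let
$\Theta_j=\hat h_jW^{-1/2}$, where the inverse is taken on the range of $W$ and
is zero on its kernel. Then $\hat h_j=\Theta_jW^{1/2}$ and
$\sum_j\Theta_j^*\Theta_j\le I$ pointwise. Consequently $\norm{\Theta_j}\le1$
and
\[
  \sum_j\norm{\Theta_j}^2\le\sum_j\operatorname{tr}\Theta_j^*\Theta_j\le d .
\]
For a unit vector $g\in\ell^2(\Z,X)$, the numbers
$c_j=\norm{\Theta_j^*\hat g}_2$ therefore satisfy $c_j\le1$ and
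$\sum_jc_j^2\le d$. Since $p'\ge2$, it follows that $\norm c_{p'}\le d^{1/p'}$.
For finitely supported sequences $f_j$ we conclude that
\begin{equation}\label{eq:row}
  \abs[\Big]{\sum_j\spr{h_j*f_j}{g}}
  \le\sum_jc_j\norm{W^{1/2}\hat f_j}_2
  \le d^{1/p'}L\Bigl(\sum_j\norm{f_j}_p^p\Bigr)^{1/p}.
\end{equation}

\emph{Step 3: conclusion.} Define $f_j(jk-m)=u_m$ if $m\ge2k$ and
$(j-1)k<m<(j+2)k$, and let $f_j$ vanish elsewhere. By \eqref{eq:partition} and
the support of $\varphi$,
\[
  \sum_{m\ge2k}h(n+m)u_m=\sum_{j\ge1}(h_j*f_j)(n),\qquad0\le n<k .
\]
Each $u_m$ occurs in at most three of the sequences $f_j$. Hence \eqref{eq:row}
implies \eqref{eq:far}.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $1<p<2$ and let $T$ be the left shift on $X=\Ll^2(0,\infty)$. For
$1\le d\le\infty$ define $B\colon\ell^2_d\to X$ by
$Be_j=\one_{[4^j,4^j+1]}$, $j\ge1$. Then $L_p(A,B)\le1$ and
$K_p(A,B)\ge\frac12d^{1/p'}$.
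\end{proposition}

\begin{proof}
For $u=\sum_ju_je_j$ we have $\Phi u=\sum_jy_j$, where
$y_j(s)=\int u_j(t)\one_{[4^j,4^j+1]}(s+t)\dd t$. Young's inequality gives
$\norm{y_j}_2\le\norm{u_j}_p$.

Suppose that $u$ is supported in $[\tau,2\tau]$. If $y_i(s)\ne0\ne y_j(s)$ for
some $s\ge0$ and $i<j$, then $4^j\le s+2\tau\le2(4^i+1)<4^{i+1}$, which is
impossible. So the $y_j$ have disjoint supports. By Minkowski's inequality,
$\norm{\Phi u}^2\le\sum_j\norm{u_j}_p^2\le\norm u_p^2$.

For finite $d$, the input $u=\sum_j\one_{[4^j-1,4^j+1]}e_j$ has norm
$(2d)^{1/p}$, and $\Phi u=d$ on $(0,1)$. This gives the lower bound, and the
case $d=\infty$ follows by restriction.
\end{proof}

\begin{remark}
For $d=\infty$ this operator satisfies \eqref{eq:R} but is not admissible. By
Theorem~\ref{thm:finite}, the elements $Bv$ with $\norm v=1$ are nevertheless
admissible with a common constant. Uniform weak admissibility, which is
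sufficient under the $p$-Weiss property \cite[Theorem~5.2]{PS}, is therefore not
sufficient for general contraction semigroups.
\end{remark}

\begin{remark}
Contractivity cannot be replaced by boundedness in Theorem~\ref{thm:finite}, as
a variant of the construction in \cite{JZ} shows. For $2/p-1<a<1$, the
normalized exponentials in their natural order form a Schauder basis
$(e_n)_{n\ge1}$ of $\Ll^2((-\pi,\pi),\abs s^{-a}\dd s)$, and
$\norm{e_1+\dots+e_N}\ge cN^{(1+a)/2}$. The operator $Ae_n=-2^ne_n$ generates a
bounded analytic semigroup. For $b=\sum_n2^{n/p'}e_n$ we have
$\norm{T(t)b}\lesssim t^{-1/p'}$. This implies \eqref{eq:R}, because the proof
of $M_p\lesssim L_p$ does not use contractivity.

The input $u(t)=t^{-1/p}\one_{(2^{-N},1)}(t)$ has norm $(N\log2)^{1/p}$, and the
$n$th coefficient of $\Phi u$ is $\int_{2^{n-N}}^{2^n}\e^{-s}s^{-1/p}\dd s$.
Hence $\Phi u$ differs from a fixed positive multiple of $e_1+\dots+e_N$ by a
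vector that is bounded uniformly in $N$. As $(1+a)/2>1/p$, the element $b$ is
not admissible.
\end{remark}

\subsection{Tests involving only norms of the resolvent}

For $p\ne2$ we define $r$ by $1/r=\abs{1/p-1/2}$.

\begin{corollary}\label{cor:tests}
Let $1<p<2$, let $A$ and $A_0$ generate contraction semigroups on Hilbert
spaces, and let $U$ be a Hilbert space.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\dim U<\infty$ and let $B_0$ be $\Ll^p$-admissible for $A_0$. If
$\norm{R(\lambda,A)Bv}\le C\norm{R(\lambda,A_0)B_0v}$ for all $\lambda\in\C_+$
and $v\in U$, then $B$ is $\Ll^p$-admissible for $A$.
\item Suppose that the functions
$\xi\mapsto\sigma^{1/2}\norm{R(\sigma+\I\xi,A)B}$, $\sigma>0$, are uniformly
bounded in $\Ll^{r,\infty}(\R)$. This holds, for instance, if
\begin{equation}\label{eq:pointwise}
  \norm{R(\lambda,A)B}\le C(\Re\lambda)^{-1/2}\abs\lambda^{1/2-1/p},
  \qquad\lambda\in\C_+ .
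\end{equation}
Then $B$ is subcritical. It is $\Ll^p$-admissible for $A$ if, in addition,
$\dim U<\infty$, or $A$ is normal, or $(A^*,B)$ satisfies the same hypothesis.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), condition \eqref{eq:R} passes from $(A_0,B_0)$ to $(A,B)$, and
Theorem~\ref{thm:finite} applies.

For (ii), recall that the Fourier transform maps $\Ll^p$ into the Lorentz space
$\Ll^{p',p}\subset\Ll^{p',2}$ by real interpolation. H\"older's inequality for
Lorentz spaces then gives
\begin{equation}\label{eq:paley}
  \norm{\rho\hat f}_2\lesssim\norm\rho_{\Ll^{r,\infty}}\norm f_p .
\end{equation}
This extends to $U$-valued $f$ by expansion in an orthonormal basis and
Minkowski's inequality. Hence the hypothesis implies \eqref{eq:R}. Now apply
Lemma~\ref{lem:local}, followed by Theorem~\ref{thm:finite},
Corollary~\ref{cor:main}(iii) or Theorem~\ref{thm:main}, respectively.
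\end{proof}

For bounded analytic semigroups, \eqref{eq:pointwise} is equivalent to
\eqref{eq:weiss} by the resolvent identity. It can thus be viewed as an
extension of the $p$-Weiss test to systems that are not parabolic.

\section{Failure of resolvent tests for $\boldsymbol{p>2}$}

Corollary~\ref{cor:tests}(i) remains true for $p=2$, by \cite{JP}. For
contraction semigroups with scalar inputs and $1<p\le2$, admissibility is
therefore determined by the order of magnitude of $\norm{R(\lambda,A)b}$ on
$\C_+$. We now show that this holds for no larger exponent.

\begin{theorem}\label{thm:large}
Let $2<p\le\infty$ and $\eps>0$. There are a contraction semigroup $T$ on a
Hilbert space $X$ with $T(1)=0$, and elements $b,b'\in X_{-1}$, such that
\[
  \norm{R(\lambda,A)b}\le\norm{R(\lambda,A)b'}\le(1+\eps)\norm{R(\lambda,A)b},
  \qquad\lambda\in\C_+,
\]
and such that $b$ is $\Ll^p$-admissible while $b'$ is not finite-time
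$\Ll^p$-admissible.
\end{theorem}

\begin{proof}
Here $1/r=1/2-1/p=1/p'-1/2$, so $2\le r<\infty$ and $1/r<1/p'$. We use the
Rudin--Shapiro signs $s_n=\pm1$, which satisfy
$\abs{\sum_{0\le n<m}s_n\e^{\I n\theta}}\le5\sqrt m$ for all $m$ and $\theta$,
see \cite{Ru}.

\emph{Step 1: building blocks.} Let $T_0$ be the left shift on $\Ll^2(0,1)$,
with generator $A_0$. Fix $N\ge1$, put $\delta=2^{-N}$, and define
\[
  h^N=\sum_{k=1}^Nh_k,\qquad
  h_k(t)=\delta^{-1/2}2^{k/p'}s_{\lfloor t/\delta\rfloor}\one_{[2^{-k},2^{1-k})}(t).
\]
Let $x=\delta^{-1/2}\one_{(0,\delta/2)}$, so that $\norm x\le1$. Then
$\abs{\spr{T_0(t)h^N}{x}}=\frac122^{k/p'}$ on at least half of
$[2^{-k},2^{1-k})$. By duality,
\begin{equation}\label{eq:lower}
  K_p(A_0,h^N)\ge\norm{\spr{T_0(\cdot)h^N}{x}}_{p'}\ge\tfrac14N^{1/p'} .
\end{equation}

Put $w_N(t)=\max\{t,\delta\}^{-2/r}$. We claim that, for $\sigma=\Re\lambda>0$,
\begin{equation}\label{eq:upper}
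  \norm{R(\lambda,A_0)h^N}^2\lesssim\int_0^1\e^{-2\sigma t}w_N(t)\dd t .
\end{equation}
The Rudin--Shapiro bound gives
$\abs{\int_0^ys_{\lfloor t/\delta\rfloor}\e^{-\I\xi t}\dd t}\le6\sqrt{\delta y}$
for all $y>0$. Hence
\[
  \abs[\Big]{\int_Jh_k(t)\e^{-\I\xi t}\dd t}\lesssim2^{k/r}
  \qquad\text{for all intervals $J$ and all $\xi\in\R$.}
\]
Consider $f_k(t)=(R(\lambda,A_0)h_k)(t)=\int_0^\infty\e^{-\lambda y}h_k(t+y)\dd y$.
Integration by parts and Plancherel's theorem give, respectively,
\[
  \abs{f_k(t)}\lesssim2^{k/r}\one_{(0,2^{1-k})}(t),\qquad
  \norm{f_k}_2\lesssim2^{k/r}\sigma^{-1/2}.
\]
By the first bound, the sum of the $f_k$ with $2^k>\sigma$ is
$\lesssim w_N^{1/2}\one_{(0,2/\sigma)}$ pointwise. Indices with $2^k\le\sigma$
occur only if $\sigma\ge2$. By the second bound, the squared norm of their sum
is $\lesssim\sigma^{-1}w_N(1/\sigma)\le\int_0^{1/\sigma}w_N$. Together these two
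estimates prove \eqref{eq:upper}.

\emph{Step 2: a non-admissible element.} Choose $1/r<\eta<1/p'$, and let $N$ run
through the powers of $2$. Since $\int_0^1w_N^{r/2}=1+N\log2$, the positive,
non-increasing function $w=\sum_NN^{-2\eta}w_N$ belongs to $\Ll^{r/2}(0,1)$. Let
$A_1$ be the direct sum of copies of $A_0$, one for each $N$, and let
$b_1=(N^{-\eta}h^N)_N$. By \eqref{eq:upper}, $b_1$ lies in the extrapolation
space of $A_1$, and
\[
  \norm{R(\lambda,A_1)b_1}^2\lesssim\int_0^1\e^{-2\sigma t}w(t)\dd t .
\]
On the other hand, $K_p(A_1,b_1)=\infty$ by \eqref{eq:lower}.

\emph{Step 3: an admissible majorant.} Since $w$ is non-increasing, the right
shift is a contraction semigroup on $\Ll^2((0,1),w\dd t)$. Let $A_2$ be its
generator, and put $b_2=(I-A_2)e$ with $e(t)=\e^{-t}$. A direct computation
shows that the input map of $(A_2,b_2)$ is $u\mapsto u|_{(0,1)}$. As
$2/p+2/r=1$, H\"older's inequality shows that $b_2$ is $\Ll^p$-admissible.
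Moreover,
\[
  \norm{R(\lambda,A_2)b_2}^2=\int_0^1\e^{-2\sigma t}w(t)\dd t .
\]
Now take $A=A_1\oplus A_2$, $b=(0,b_2)$ and $b'=(cb_1,b_2)$ with $c>0$ small
enough. Since $T(1)=0$, finite-time and infinite-time admissibility coincide.
\end{proof}

\section{Applications to multiplication semigroups}

For a multiplication semigroup on an $\Ll^q$ space with scalar input,
$\Ll^p$-admissibility means that the Laplace transform
$\LLL\colon\Ll^p(0,\infty)\to\Ll^q(\C_+,\mu)$ is bounded, for a measure $\mu$
built from the symbol and the input element, see \cite{JPP14} and
\cite[Section~3.3]{PS}. If $q=2$, the measure $m$ of Theorem~\ref{thm:main} is,
up to reflection, the \emph{Poisson balayage} of $\mu$. This is the measure on
$\R$ with density
\[
  w_\mu(\xi)=\frac1\pi\int_{\C_+}\frac{\Re z}{\abs{z-\I\xi}^2}\dd\mu(z).
\]
The equivalence of (a) and (c) persists for $p<q<p'$, a range in which the
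results of \cite{JPP13,Ry} require restrictions on the support of $\mu$. The
proof below follows the idea of Kova\v c \cite{Ko}, who used the
Christ--Kiselev argument to deduce maximal from ordinary restriction estimates.

\begin{theorem}\label{thm:balayage}
Let $1<p<q<p'$ and let $\mu$ be a $\sigma$-finite positive Borel measure on
$\C_+$. Then $\LLL\colon\Ll^p(0,\infty)\to\Ll^q(\C_+,\mu)$ is bounded if and
only if there is $C>0$ such that
\[
  \Bigl(\int_\R\abs{\hat u(\xi)}^qw_\mu(\xi)\dd\xi\Bigr)^{1/q}\le C\norm u_p
\]
for all scalar step functions $u$ on $\R$. The two best constants are
comparable.
\end{theorem}

\begin{proof}
For a step function $u$ on $(0,\infty)$, the function $\LLL u$ is the Poisson
integral of $\hat u$. Sufficiency therefore follows from Jensen's inequality,
Tonelli's theorem and density.

Conversely, let $K=\norm\LLL<\infty$ and $\norm u_p=1$. After a translation, the
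step function $u$ is supported in some interval $[0,\tau)$. By repeated
bisection we obtain partitions $\mathcal D_n$, $n\ge0$, of $[0,\tau)$ into $2^n$
intervals $J$ with $\int_J\abs u^p=2^{-n}$. Up to a set on which $u$ vanishes
almost everywhere, every half-line is a disjoint union of such intervals, with
at most one from each $\mathcal D_n$. Let $a_J$ be the left endpoint of $J$, and
for $s\ge1$ put
\[
  F_J(z)=\int_J\e^{-z(t-a_J)}u(t)\dd t,\qquad
  F^{(s)}(z)=\sum_{n\ge0}\Bigl(\sum_{J\in\mathcal D_n}\abs{F_J(z)}^s\Bigr)^{1/s}.
\]
We have $\norm{F_J}_{\Ll^q(\mu)}\le K2^{-n/p}$ for $J\in\mathcal D_n$. Hence
\begin{equation}\label{eq:F}
  \norm{F^{(s)}}_{\Ll^q(\mu)}\le K\sum_{n\ge0}2^{n/\min\{s,q\}-n/p}\lesssim K,
  \qquad s>p .
\end{equation}

We draw two consequences. First, integration by parts gives, for every $c\ge0$,
\[
  \abs{\LLL u(z+c)}\le\sup_{a>0}\abs[\Big]{\int_0^a\e^{-zt}u(t)\dd t}\le F^{(q)}(z).
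\]
For $k\ge0$, let $\mu_k$ be the image of $\mu$ under
$\sigma+\I\eta\mapsto2^k\sigma+\I\eta$. It follows that
$\LLL\colon\Ll^p\to\Ll^q(\mu_k)$ has norm $\lesssim K$, uniformly in $k$.

Second, let $s=\min\{2,q'\}>p$ and $z=\sigma+\I\eta$. The function
$y_z(t)=\int_t^\infty\e^{-z(t'-t)}u(t')\dd t'$ on $\R$ has Fourier transform
$\hat u(\xi)/(z-\I\xi)$. Decompose $(t,\infty)$ as above. Then $\abs{y_z(t)}$ is
bounded by a sum of terms $\e^{-\sigma(a_J-t)}\abs{F_J(z)}$ with $a_J\ge t$, at
most one for each $n$. Taking $\Ll^s$ norms level by level gives
$\sigma^{1/s}\norm{y_z}_s\le F^{(s)}(z)$. Since $s'\ge q$, the H\"older and
Hausdorff--Young inequalities yield
\[
  \Bigl(\frac1\sigma\int_{\abs{\xi-\eta}<\sigma}\abs{\hat u(\xi)}^q\dd\xi\Bigr)^{1/q}
  \lesssim\sigma^{1-1/s'}\norm{\hat y_z}_{s'}\lesssim F^{(s)}(z).
\]
By \eqref{eq:F}, the left-hand side has norm $\lesssim K$ in $\Ll^q(\mu)$. The
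same argument applies to each $\mu_k$. Finally,
\[
  \frac{\sigma}{\abs{z-\I\xi}^2}\lesssim
  \sum_{k\ge0}2^{-k}\,\frac{\one_{\{\abs{\xi-\eta}<2^k\sigma\}}}{2^k\sigma},
\]
and summation over $k$ gives $\int\abs{\hat u}^qw_\mu\lesssim K^q$.
\end{proof}

\end{document}
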